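# The shape of the profile loss functions in the monotone single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The index $\alpha_0$ of a monotone single index model can be estimated by minimizing the residual sum of squares of an isotonic regression (the LSE) or the squared norm of the corresponding simple score (the SSE). We ask which shapes the population versions of these two loss functions can have when the model is true. The loss of the LSE is nondecreasing along every half great circle leaving $\alpha_0$, whatever the link and the covariate distribution. The loss of the SSE obeys no such restriction. On any closed cap inside the open hemisphere around $\alpha_0$, every nonnegative continuous function vanishing at $\alpha_0$ is a uniform limit of SSE losses, already in logistic regression. We also determine the uniform closure of the set of score functions on such a cap. It is described by two inequalities, one of which is new.

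## 1 Introduction

In the monotone single index model one observes independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, $d\ge2$, where
$$\mathbb E(Y\mid X)=\psi_0(\alpha_0^TX).\tag{1.1}$$
The link $\psi_0$ is an unknown nondecreasing function, and $\alpha_0$ belongs to the unit sphere $\mathcal S_{d-1}$. For fixed $\alpha$, let $\hat\psi_{n,\alpha}$ be the nondecreasing least squares fit of the $Y_i$ on the $\alpha^TX_i$. Balabdaoui and Groeneboom [2] compare two ways of choosing $\alpha$. The profile least squares estimator (LSE) minimizes
$$\widehat L_n^{\rm LSE}(\alpha)=n^{-1}\sum_{i=1}^n\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}^2,$$
and the simple score estimator (SSE) minimizes
$$\widehat L_n^{\rm SSE}(\alpha)=\Bigl\|n^{-1}\sum_{i=1}^n\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}X_i\Bigr\|^2.$$
The SSE was first defined in [3] as a crossing of zero of the score. Its formulation as a minimizer, and the asymptotic normality of that version, are given in [2].

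Both functions are plotted in [2] for an example with $d=2$, and the second looks far more regular. The simulations there compute the SSE by golden section search, a method designed for unimodal functions. In [6] the norm of the projected score is minimized by a local search started at the LSE, which is itself computed from twenty random starting points. This raises the question of which shapes the two loss functions can have. On a fixed scale, they are governed by the following population versions.

**Definition 1.** Let $\psi_\alpha$ minimize $\mathbb E\{Y-\psi(\alpha^TX)\}^2$ over nondecreasing $\psi$, and write $f_\alpha=\psi_\alpha(\alpha^TX)$. The *score* and the two *loss functions* are
$$\phi(\alpha)=\mathbb E(Y-f_\alpha)X,\qquad L^{\rm LSE}(\alpha)=\mathbb E(Y-f_\alpha)^2,\qquad L^{\rm SSE}(\alpha)=\|\phi(\alpha)\|^2.$$

The answer is the opposite of what the plots suggest. In Section 3 we show that $L^{\rm LSE}$ is unimodal along every great circle through $\alpha_0$. In Section 5 we show that $L^{\rm SSE}$ can have essentially any shape, even if the link is logistic and the covariates have a smooth positive density on a ball. The main result, in Section 4, describes all possible scores up to uniform approximation. Apart from $\phi(\alpha_0)=0$, the only restriction is
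$$\beta^T\phi(\beta)\le\min\{0,\ \beta^T\phi(\alpha)\}\qquad\text{for $\beta$ on the arc from $\alpha_0$ to $\alpha$.}\tag{1.2}$$

The theory in [2], [3] and [6] concerns a neighborhood of $\alpha_0$, and that in [1] concerns the global minimizer of $\widehat L_n^{\rm LSE}$. The closest global information known to us is the pair of inequalities
$$\alpha^T\phi(\alpha)\le0\le\alpha_0^T\phi(\alpha),\tag{1.3}$$
which underlies the analysis of the Isotron by Kalai and Sastry [8]. The second is the case $\beta=\alpha_0$ of (1.2), and we will see that (1.2) is strictly stronger than (1.3). The later work [5], [7] studies the same iteration when (1.1) fails. For a *known* monotone link, the least squares loss is shown to be well behaved in [9] and [14], under conditions on the link and the covariates. We have not found a description of either profile loss in the literature.

Our question is modeled on one from economics. The score depends only on the direction of $\alpha$ and satisfies $\alpha^T\phi(\alpha)\le0$, as an excess demand function does. Sonnenschein [12], Mantel [10] and Debreu [4] determined which functions arise as excess demands. The vector field used in Section 5 is borrowed from Debreu's proof.

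## 2 General conditions and stability of the loss functions

We fix $\alpha_0$. By a *model* we mean a law satisfying (1.1) under which $X$ and $Y$ are bounded, say $\|X\|\le R$ and $|Y|\le B$. We write $f_0=\psi_0(\alpha_0^TX)=f_{\alpha_0}$. Links and projections are defined on all of $\mathbb R$, with values in $[-B,B]$. Definition 1 makes sense for every bounded law, and for the empirical law it gives the sample quantities.

We use two standard properties of isotonic projections (see [11]):
$$\mathbb E(Y-f_\alpha)\,g(\alpha^TX)\le0\quad\text{for bounded nondecreasing }g,\tag{2.1}$$
$$\mathbb E(Y-f_\alpha)\,g(f_\alpha)=0\quad\text{for bounded Borel }g.\tag{2.2}$$
Both follow by perturbing $f_\alpha$, in (2.2) first with Lipschitz $g$. They give
$$\mathbb Ef_\alpha=\mathbb EY,\qquad \alpha^T\phi(\alpha)\le0,\qquad L^{\rm LSE}(\alpha)=\mathbb EY^2-\mathbb Ef_\alpha^2\le{\rm var}(Y),$$
and, for bounded nondecreasing $g$,
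$$\mathbb E\{Y-g(\alpha^TX)\}^2\ge L^{\rm LSE}(\alpha)+\mathbb E\{g(\alpha^TX)-f_\alpha\}^2.\tag{2.3}$$
Translating $X$ or $Y$ does not change the score. Multiplying them by $s>0$ and $t>0$ multiplies the score by $st$.

**Example 1.** Let $d=2$, $\alpha_0=(1,0)^T$ and $\psi_0(u)=u$. Let $X$ be uniform on a centered ellipse with covariance matrix ${\rm diag}(1,\sigma^2)$. For $\alpha=(\cos\vartheta,\sin\vartheta)^T$ with $|\vartheta|\le\pi/2$, put $q=\cos^2\vartheta+\sigma^2\sin^2\vartheta$. Conditional expectations are linear, so $f_\alpha=q^{-1}\cos\vartheta\;\alpha^TX$, and
$$L^{\rm LSE}(\alpha)-L^{\rm LSE}(\alpha_0)=\frac{\sigma^2\sin^2\vartheta}{q},\qquad L^{\rm SSE}(\alpha)=\frac{\sigma^4\sin^2\vartheta}{q^2}.$$
The first function increases with $|\vartheta|$. If $\sigma^2>2$, the second *decreases* with $|\vartheta|$ once $\sin^2\vartheta>1/(\sigma^2-1)$. From such a point, descent leads away from $\alpha_0$.

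For bounded laws $P$ and $P'$, define
$$\Delta(P,P')=\sup_H\Bigl\|\int_{\{x\in H\}}(1,y,x,yx)\,d(P-P')\Bigr\|,$$
where $H$ runs through $\mathbb R^d$ and all open and closed half-spaces.

**Lemma 1.** *Let $|Y|\le B$ under $P$ and $P'$, and let $\|X\|\le R$ under $P$. With $\Delta=\Delta(P,P')$ and a constant $C=C(B,R)$, we have for all $\alpha$:*
$$\|\phi_P(\alpha)-\phi_{P'}(\alpha)\|\le C(\Delta+\Delta^{1/2}),\qquad |L_P^{\rm LSE}(\alpha)-L_{P'}^{\rm LSE}(\alpha)|\le C\Delta+\Bigl|\int y^2\,d(P-P')\Bigr|.$$
*If $X$ has a Lebesgue density, then $\phi$ and $L^{\rm LSE}$ are continuous.*

*Proof.* Let $f(x)=\psi(\alpha^Tx)$, where $\psi$ is nondecreasing and $|\psi|\le B$. Up to constants, $f$ and $(f+B)^2$ are mixtures of indicators of half-spaces, with bounded total weight. So the integrals of $f^2-2yf$ and of $xf$ under $P$ and $P'$ differ by $O(\Delta)$. This gives the second bound.

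It also shows that the minimizer $f'$ for $P'$ is within $O(\Delta)$ of being optimal for $P$. If $f$ is the minimizer for $P$, then (2.3) gives $\int(f-f')^2dP=O(\Delta)$. The first bound follows from
$$\phi_P-\phi_{P'}=\int(y-f')x\,d(P-P')-\int(f-f')x\,dP.$$

If $X$ has a density and $\alpha'\to\alpha$, then, uniformly in $\psi$,
$$\mathbb E|\psi(\alpha'^TX)-\psi(\alpha^TX)|\le2B\sup_t\mathbb P\{|\alpha^TX-t|\le R\|\alpha'-\alpha\|\}\to0.$$
Hence $L^{\rm LSE}(\alpha')\to L^{\rm LSE}(\alpha)$, and (2.3) gives $f_{\alpha'}\to f_\alpha$ in $L_1$. ∎

Half-spaces form a Vapnik–Chervonenkis class [13], so Lemma 1 implies
$$\sup_\alpha|\widehat L_n^{\rm LSE}-L^{\rm LSE}|+\sup_\alpha|\widehat L_n^{\rm SSE}-L^{\rm SSE}|\to0\quad\text{almost surely.}\tag{2.4}$$

We call a model *regular* if it satisfies the following conditions.

- (R1) $Y\in\{0,1\}$, and $\psi_0$ is infinitely differentiable with $\psi_0'>0$.
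- (R2) The support of $X$ is a closed ball, on which $X$ has an infinitely differentiable, strictly positive density.
- (R3) The covariance matrix of $X$ is a multiple of the identity.

Condition (R3) ensures that the behavior found below cannot be removed by standardizing the covariates, as it can in Example 1.

**Lemma 2.** *The score of a model in which $X$ has a density is a uniform limit of scores of regular models. If $Y=1\{\alpha_0^TX>0\}$, these can be chosen with logistic links $u\mapsto(1+e^{-su})^{-1}$.*

*Proof.* Unless $Y$ is already binary, replace it by a Bernoulli variable with conditional mean $(f_0+B)/(2B)$, and replace $X$ by $2BX$. This preserves the score.

Next approximate the link almost everywhere by links satisfying (R1), which are logistic in the special case. Approximate the density in $L_1$ by smooth densities with supports in a fixed compact set. Both steps make $\Delta$ arbitrarily small. From now on the link is kept fixed.

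Let $\mu$ and $\Sigma$ be the resulting mean and covariance matrix of $X$. Choose $\sigma$ with $\sigma^2I-\Sigma$ positive definite. Let $Z$ have a smooth compactly supported density, mean zero and covariance matrix $\sigma^2I-\Sigma$. With probability $p$, replace $X$ by $\mu+\sqrt{(1-p)/p}\,Z$. The covariance matrix becomes $(1-p)\sigma^2I$, and $\Delta=O(\sqrt p)$.

Finally, mix in a small multiple of the uniform law on a large ball centered at $\mu$. The model is now regular, and Lemma 1 applies to each step. ∎

## 3 The loss function of the LSE and an inequality for the score

For unit vectors $\alpha_1\ne-\alpha_2$, let $[\alpha_1,\alpha_2]$ be the shorter great circle arc joining them. Its elements are the unit vectors $\lambda_1\alpha_1+\lambda_2\alpha_2$ with $\lambda_1,\lambda_2\ge0$. We write
$$D(\alpha)=L^{\rm LSE}(\alpha)-L^{\rm LSE}(\alpha_0)=\min_\psi\mathbb E\{\psi(\alpha^TX)-f_0\}^2.$$

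**Lemma 3.** *Let $\beta=\lambda_1\alpha_1+\lambda_2\alpha_2$ with $\lambda_1,\lambda_2>0$, and let $\psi_1,\psi_2$ be bounded and nondecreasing. There is a nondecreasing $\chi$ such that $\chi(\beta^Tx)$ lies between $\psi_1(\alpha_1^Tx)$ and $\psi_2(\alpha_2^Tx)$ for every $x$.*

*Proof.* The function
$$\chi(w)=\sup\bigl\{\min\{\psi_1(u_1),\psi_2(u_2)\}:\lambda_1u_1+\lambda_2u_2=w\bigr\}$$
is nondecreasing. At $w=\beta^Tx$, the choice $u_i=\alpha_i^Tx$ gives the lower bound. Every other choice has $u_i\le\alpha_i^Tx$ for at least one $i$, which gives the upper bound. ∎

**Theorem 1 (Unimodality of the loss of the LSE).** *In every model the following hold.*

*(i) If $\beta\in[\alpha_1,\alpha_2]$, then $D(\beta)\le D(\alpha_1)+D(\alpha_2)$. In particular, $L^{\rm LSE}(\beta)\le L^{\rm LSE}(\alpha)$ for $\beta\in[\alpha_0,\alpha]$.*

*(ii) If $\beta\in[\alpha_0,\alpha]$, then $\beta^T\phi(\beta)\le\beta^T\phi(\alpha)$.*

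*(iii) Suppose that $X$ has convex support and a density that is positive on the interior of the support. Then at every local minimum other than $\alpha_0$, the function $L^{\rm LSE}$ takes its largest possible value ${\rm var}(Y)$.*

*Proof.* (i) Apply Lemma 3 to $\psi_{\alpha_1}$ and $\psi_{\alpha_2}$. Then
$$\{\chi(\beta^TX)-f_0\}^2\le(f_{\alpha_1}-f_0)^2+(f_{\alpha_2}-f_0)^2,$$
and we take expectations. The second statement follows because $D(\alpha_0)=0$.

(ii) We first show that
$$\mathbb E(f_\alpha-c)_+\le\mathbb E(f_\beta-c)_+\qquad\text{for all }c.\tag{3.1}$$
Let $A=\{f_\alpha>c\}$. By (2.2), the left side equals $\mathbb E(f_0-c)1_A$. This proves (3.1) for $\beta=\alpha_0$.

For $\beta$ interior to the arc, apply Lemma 3 to $\psi_0$ and $\psi_\alpha$, and put $A'=\{\chi(\beta^TX)>c\}$. We have $f_0>c$ on $A'\setminus A$ and $f_0\le c$ on $A\setminus A'$. Using (2.1), we obtain
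$$\mathbb E(f_\alpha-c)_++\mathbb E|f_0-c|1_{A\triangle A'}=\mathbb E(f_0-c)1_{A'}\le\mathbb E(f_\beta-c)1_{A'}\le\mathbb E(f_\beta-c)_+.\tag{3.2}$$
This proves (3.1).

Now fix $t$, and put $c=\psi_\beta(t)$ and $H=\{\beta^TX>t\}$. Since $f_\beta\ge c$ on $H$ and $f_\beta\le c$ off $H$,
$$\mathbb E(f_\alpha-c)1_H\le\mathbb E(f_\alpha-c)_+\le\mathbb E(f_\beta-c)_+=\mathbb E(f_\beta-c)1_H.$$
Thus $\mathbb E(f_\alpha-f_\beta)1\{\beta^TX>t\}\le0$. Integrate over $t\in[-R,R]$ and use $\mathbb Ef_\alpha=\mathbb Ef_\beta$. We get $\mathbb E(f_\alpha-f_\beta)\beta^TX\le0$, which is (ii).

(iii) Let $\alpha\ne\alpha_0$ and $L^{\rm LSE}(\alpha)<{\rm var}(Y)$, so that $f_\alpha$ is not constant. Then $\alpha\ne-\alpha_0$, because the nondecreasing projection of a nonincreasing function is constant. Let $\beta$ be interior to $[\alpha_0,\alpha]$.

For all $c$ in a nonempty open interval we have $0<\mathbb P(A)<1$. Then $A$ is given by a half-space with normal $\alpha$ whose boundary meets the interior of the support. The event $A'$ is trivial or is given by a half-space with normal $\beta\neq\pm\alpha$. Hence $\mathbb P(A\triangle A')>0$. By (3.2), the inequality (3.1) is strict for these $c$, except possibly at the countably many atoms of $f_0$.

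Integrating over $c\in[-B,B]$ gives $\mathbb E(f_\alpha+B)^2<\mathbb E(f_\beta+B)^2$, that is, $L^{\rm LSE}(\beta)<L^{\rm LSE}(\alpha)$. Since $\beta$ can be arbitrarily close to $\alpha$, the point $\alpha$ is not a local minimum. ∎

**Corollary 1 (Consistency of local minimizers).** *Assume the condition in (iii) and fix $\eta>0$. Let $\tilde\alpha_n$ minimize $\widehat L_n^{\rm LSE}$ over $\{\alpha\in\mathcal S_{d-1}:\|\alpha-\tilde\alpha_n\|\le\eta\}$. If $\limsup_n\widehat L_n^{\rm LSE}(\tilde\alpha_n)<{\rm var}(Y)$ almost surely, then $\tilde\alpha_n\to\alpha_0$ almost surely.*

*Proof.* By (2.4) and continuity, every limit point is a local minimum of $L^{\rm LSE}$ with value below ${\rm var}(Y)$. ∎

## 4 The possible score functions

Fix $\kappa\in(0,1)$ and let $K=\{\alpha\in\mathcal S_{d-1}:\alpha^T\alpha_0\ge\kappa\}$. Every compact subset of the open hemisphere around $\alpha_0$ lies in such a cap.

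**Definition 2.** A continuous function $v:K\to\mathbb R^d$ is *admissible* if $v(\alpha_0)=0$ and
$$\beta^Tv(\beta)\le\min\{0,\ \beta^Tv(\alpha)\}\qquad\text{for all }\alpha\in K,\ \beta\in[\alpha_0,\alpha].$$

**Theorem 2 (Characterization of the score).** *For a continuous function $v:K\to\mathbb R^d$, the following are equivalent:*

*(a) $v$ is admissible;*

*(b) $v$ is a uniform limit on $K$ of scores of models;*

*(c) $v$ is a uniform limit on $K$ of scores of regular models.*

We represent the direction of $\alpha_0+\theta$ by $\theta\in\alpha_0^\perp$. Then $K$ becomes a ball $\{\|\theta\|\le\rho\}$, and arcs from $\alpha_0$ become segments from the origin. For $z\in\mathbb R^d$ we write
$$z[\theta]=z^T(\alpha_0+\theta),$$
which is an affine function of $\theta$. Admissibility now reads
$$v(0)=0,\qquad v(\theta)[\theta]\le0,\qquad v(s\theta)[s\theta]\le v(\theta)[s\theta]\quad(0\le s\le1).\tag{4.1}$$

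**Remark 1.** The function $v(\theta)=-\theta$ satisfies (1.3) but violates the last inequality in (4.1). So (1.3) does not characterize scores. On the other hand, every continuous tangent field with $v(\alpha_0)=0$ and $\alpha_0^Tv\ge0$ is admissible. For $d\ge3$ this includes pure rotations around $\alpha_0$.

Let $\mathcal C$ be the set of restrictions to $K$ of scores of models in which $X$ has a density. By Lemma 1, its elements are continuous.

**Lemma 4.** *The set $\mathcal C$ is a convex cone.*

*Proof.* Rescaling $X$ gives the positive multiples. Given two models, take the equal mixture of the laws of $(X_1,Y_1)$ and $(X_2+t\alpha_0,Y_2+t)$.

Since $\alpha^T\alpha_0\ge\kappa$ on $K$, we can choose $t$ so large that, for all $\alpha\in K$, every index value and every response of the second component exceeds those of the first. The two links then join to a nondecreasing link. The two projections also join to a nondecreasing function, which is therefore the projection for the mixture. The residuals have mean zero in each component, so the score of the mixture is the average of the two scores. ∎

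Our constructions all use the following law. Let $X_0$ be a bounded random vector with $p=\mathbb P(X_0=0)>0$. Let $\xi$ be uniform on the unit ball and independent of $X_0$. For $\delta>0$, put
$$X=X_0+\delta\xi,\qquad Y=1\{X_0\ne0\}.\tag{4.2}$$

**Lemma 5.** *If $|\alpha^TX_0|>2\delta$ almost surely on $\{X_0\ne0\}$, then the score of (4.2) is*
$$\phi(\alpha)=p\,\frac{\mathbb E\,X_01\{\alpha^TX_0<0\}}{p+\mathbb P(\alpha^TX_0<0)}.$$

*Proof.* In the order of $\alpha^TX$, we first meet the event $\{\alpha^TX_0<0\}$, where $Y=1$. Next comes $\{X_0=0\}$, where $Y=0$, and then the rest, where $Y=1$. The projection is constant on the union of the first two events and equals $1$ on the third.

The residual is therefore $p/\{p+\mathbb P(\alpha^TX_0<0)\}$ on the first event, a constant on the second and zero on the third. The second event contributes nothing to the score, because $\mathbb E\xi=0$. ∎

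A *block* is a function of the form
$$\theta\mapsto z\,1\{z[\theta]<0,\ w_1[\theta]\ge0,\dots,w_k[\theta]\ge0\},\qquad\text{where }z[0]\ge0\text{ and }w_j[0]\ge0\text{ for all }j.$$
Blocks vanish at the origin. A block remains a block when multiplied by a nonnegative constant, or by the indicator of a closed polyhedral cone with apex $0$.

**Lemma 6.** *For every finite Borel measure $m$ on $K$, all blocks belong to the closure of $\mathcal C$ in $L_1(m)$.*

*Proof.* First assume that $z[0]$ and all $w_j[0]$ are positive, and that the zero sets of these affine functions are $m$-null. In (4.2), let $X_0$ take the values
$$0,\ z,\ w_1/M,\ \dots,\ w_k/M$$
with probabilities proportional to $1,1,M,\dots,M$. For small $\delta$ we have $Y=1\{\alpha_0^TX>\delta\}$, so this is a model.

Let $\delta\downarrow0$. By Lemma 5, the scores converge boundedly and $m$-almost everywhere to a positive multiple of
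$$\frac{z\,1\{z[\theta]<0\}+\sum_jw_j1\{w_j[\theta]<0\}}{1+1\{z[\theta]<0\}+M\sum_j1\{w_j[\theta]<0\}}.$$
As $M\to\infty$, this converges boundedly to one half of the block.

In general, replace $z$ and $w_j$ by $z+\eta\alpha_0$ and $w_j+\eta\alpha_0$. The assumptions above hold for all but countably many $\eta>0$. As $\eta\downarrow0$, the resulting blocks converge boundedly and pointwise to the given one. ∎

The next lemma is where (4.1) enters.

**Lemma 7.** *Let $v$ be admissible, let $\varepsilon>0$, and let $u\in\alpha_0^\perp$ be a unit vector. There are an open cone $U\subset\alpha_0^\perp$ containing $u$ and a finite sum of blocks $S$ such that $\|S-v\|\le\varepsilon$ on $U\cap K$.*

*Proof.* Put $e_s=s\alpha_0-u$, so that $e_s[\theta]=s-u^T\theta$. For $0\le s\le\rho$, decompose
$$v(su)=-a(s)\alpha_0+b(s)e_s+v^\perp(s),$$
where $v^\perp(s)$ is orthogonal to $\alpha_0$ and $u$. Then $v(su)[tu]=-a(s)+b(s)(s-t)$, and (4.1) gives
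$$a(0)=0,\qquad a\ge0,\qquad a(s)-a(t)\le b(s)(s-t)\quad(0\le t\le s).\tag{4.3}$$
Let $h=\rho/N$ and $s_k=kh$. We approximate $v-v^\perp$ and $v^\perp$ separately.

*The component in the plane of $\alpha_0$ and $u$.* For $0\le k<N$, let $G_k$ be the greatest convex minorant of the points $(s_j,a(s_j))$, $0\le j\le k+1$. It is nonnegative and vanishes at $0$, so
$$G_k(t)=\sum_{j=0}^kc_{jk}(t-s_j)_+,\qquad c_{jk}\ge0.$$
Its last slope $\gamma_k=\sum_jc_{jk}$ is a difference quotient of $a$ with right endpoint $s_{k+1}$. By (4.3), we have $0\le\gamma_k\le b(s_{k+1})$. Since $G_k(s_{k+1})=a(s_{k+1})$,
$$\sum_{j=0}^kc_{jk}e_{s_j}=-a(s_{k+1})\alpha_0+\gamma_ke_{s_{k+1}}.\tag{4.4}$$

The minorant $G_{k+1}$ agrees with $G_k$ up to some grid point and is linear from there on. Moreover, $G_{k+1}\le G_k$ on their common domain. Hence $c_{j,k+1}\le c_{jk}$ for $j\le k$. Put $c_{jN}=0$ and
$$S_1(\theta)=\sum_{0\le j\le k<N}(c_{jk}-c_{j,k+1})\,e_{s_j}1\{s_j<u^T\theta\le s_{k+1}\}+\sum_{0\le k<N}\{b(s_{k+1})-\gamma_k\}\,e_{s_k}1\{s_k<u^T\theta\le s_{k+1}\}.$$
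The coefficients are nonnegative, and
$$\{s_j<u^T\theta\le s_{k+1}\}=\{e_{s_j}[\theta]<0\le e_{s_{k+1}}[\theta]\}.$$
So $S_1$ is a sum of blocks.

If $s_k<u^T\theta\le s_{k+1}$, the first sum telescopes to (4.4). Thus
$$S_1(\theta)=v(s_{k+1}u)-v^\perp(s_{k+1})-h\{b(s_{k+1})-\gamma_k\}\alpha_0.$$
The last term has norm at most $h\max_K\|v\|$.

*The orthogonal component.* Put $y_k=he_{s_k}+v^\perp(s_k)$ for $0\le k\le N$. Then $y_k[0]\ge0$ and
$$y_k[\theta]=h(s_k-u^T\theta)+\theta^Tv^\perp(s_k).$$
Choose $U$ so thin that, on $U\cap K$,
$$u^T\theta>0,\qquad\|\theta-(u^T\theta)u\|\le h,\qquad|\theta^Tv^\perp(s_k)|<h^2/2\quad\text{for all }k.$$
On this set $y_k[\theta]$ is strictly increasing in $k$. Also $y_0[\theta]<0$, since $v^\perp(0)=0$. Therefore exactly one indicator is nonzero in the sum of blocks
$$S_2(\theta)=\sum_{0\le k<N}y_k1\{y_k[\theta]<0\le y_{k+1}[\theta]\}+y_N1\{y_N[\theta]<0\}.$$
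Its index $k$ satisfies $|u^T\theta-s_k|\le2h$, and $\|S_2(\theta)-v^\perp(s_k)\|\le h(\rho+1)$.

Let $\omega$ be the modulus of continuity of $v$. On $U\cap K$ we have obtained
$$\|S_1+S_2-v\|\le h\bigl(\max_K\|v\|+\rho+1\bigr)+2\omega(3h).$$
This is at most $\varepsilon$ for large $N$. ∎

*Proof of Theorem 2.* Clearly (c) implies (b). Theorem 1(ii), together with $\phi(\alpha_0)=0$ and $\alpha^T\phi(\alpha)\le0$, shows that (b) implies (a).

Let $v$ be admissible, let $m$ be a finite Borel measure on $K$, and let $\varepsilon>0$. Finitely many of the cones in Lemma 7 cover $\alpha_0^\perp\setminus\{0\}$. By Fubini's theorem, almost every hyperplane through the origin of $\alpha_0^\perp$ is $m$-null once the origin is removed.

Use finitely many such hyperplanes to cut $\alpha_0^\perp$ into closed polyhedral cones $W_i$, so thin that each $W_i\setminus\{0\}$ lies in one cone of the cover. Let $S^{(i)}$ be the corresponding sum of blocks. Then $\sum_iS^{(i)}1_{W_i}$ is a sum of blocks. It vanishes at the origin and is within $\varepsilon$ of $v$, $m$-almost everywhere. By Lemmas 4 and 6, $v$ belongs to the closure of $\mathcal C$ in $L_1(m)$.

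Suppose that $v$ were not in the uniform closure of $\mathcal C$. By the Hahn–Banach and Riesz theorems, there would be a vector measure $\mu$ with
$$\int v^Td\mu<0\le\int\phi^Td\mu\qquad\text{for all }\phi\in\mathcal C.$$
This contradicts what we have just proved, with $m=|\mu|$. So $v$ is in the uniform closure of $\mathcal C$, and Lemma 2 gives (c). ∎

## 5 The loss function of the SSE

Theorem 2 and Remark 1 already show that $L^{\rm SSE}$ can have any shape. The links in that proof have many steep parts, however. For the loss function one steep part is enough, and we give a direct construction.

**Theorem 3 (Arbitrary loss functions in logistic regression).** *Let $\ell\ge0$ be continuous on $K$ with $\ell(\alpha_0)=0$, and let $\varepsilon>0$. There is a regular model with link $\psi_0(u)=(1+e^{-su})^{-1}$, for some $s>0$, in which*
$$\sup_{\alpha\in K}|L^{\rm SSE}(\alpha)-\ell(\alpha)|<\varepsilon.$$
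*In the same model, this also holds for the projected criterion $\|(I-\alpha\alpha^T)\phi(\alpha)\|^2$ of [6].*

*Proof.* After a small change of $\ell$, we may assume that $\ell(\theta)>0$ for $\theta\ne0$. Define $v(0)=0$ and
$$v(\theta)=\Bigl\{\frac{\ell(\theta)}{1+\|\theta\|^2}\Bigr\}^{1/2}\Bigl(\|\theta\|\alpha_0-\frac\theta{\|\theta\|}\Bigr).$$
This is a continuous tangent field with $\|v\|^2=\ell$, so it suffices to approximate $v$. As in [4], it is a positive function times the tangential part of a fixed vector.

We have $v(\tau)[\theta]<0$ if and only if $\|\tau\|^2<\theta^T\tau$. This says that $\tau$ lies in the open ball $O_\theta\subset\alpha_0^\perp$ having the segment $[0,\theta]$ as a diameter. Put
$$V_\lambda(\theta)=\frac{\int_{O_\theta}v(\tau)e^{\lambda\|\tau\|}\,d\tau}{1+\int_{O_\theta}e^{\lambda\|\tau\|}\,d\tau}.$$
We claim that $V_\lambda\to v$ uniformly on $K$ as $\lambda\to\infty$.

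Fix $\zeta>0$. If $\|\theta\|<2\zeta$, both functions are bounded by $\max_{\|\tau\|\le2\zeta}\|v(\tau)\|$. Now let $\|\theta\|\ge2\zeta$. The set $O_\theta$ contains a ball of diameter $\zeta$ on which $\|\tau\|\ge\|\theta\|-\zeta$. Hence the term $1$ and the region $\{\|\tau\|\le\|\theta\|-2\zeta\}$ together carry a fraction $O(\zeta^{1-d}e^{-\lambda\zeta})$ of the denominator. On the rest of $O_\theta$,
$$\|\theta-\tau\|^2\le\|\theta\|^2-\|\tau\|^2\le4\rho\zeta.$$
The claim follows from the uniform continuity of $v$.

Fix a large $\lambda$. In (4.2), let $X_0=0$ with probability $p$, and let $X_0=v(\tau)$ with probability $p\,e^{\lambda\|\tau\|}d\tau$ for $\tau\in K$. Here $p$ is the normalizing constant. Consider the events
$$Z_\alpha=\{X_0\ne0,\ |\alpha^TX_0|\le2\delta\}.$$
Their probabilities are upper semicontinuous in $\alpha\in K$. They decrease to zero as $\delta\downarrow0$, because the boundary of $O_\theta$ is Lebesgue null. By Dini's theorem, the convergence is uniform on $K$.

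Lemma 5 applies at $\alpha$ to the law conditioned on the complement of $Z_\alpha$. Together with Lemma 1, it shows that the score of (4.2) converges uniformly on $K$ to $pV_\lambda$ as $\delta\downarrow0$.

Replacing $Y$ by $1\{\alpha_0^TX>\delta\}$ changes it only on $Z_{\alpha_0}$, so the limit is unaffected. Finally, replace $X$ by $(X-\delta\alpha_0)/p$. We obtain a model with $Y=1\{\alpha_0^TX>0\}$ whose score is uniformly close to $v$. Lemma 2 completes the proof. ∎

**Corollary 2.** *Let $\alpha_1,\dots,\alpha_J\in K$ and $\varepsilon,\eta>0$. There is a regular logistic model in which, almost surely for all large $n$:*

- *$\widehat L_n^{\rm SSE}(\alpha_j)<\varepsilon$ for $j=0,\dots,J$;*
- *$\widehat L_n^{\rm SSE}>1$ at all points of $K$ at distance at least $\eta$ from $\{\alpha_0,\dots,\alpha_J\}$.*

*Proof.* Apply Theorem 3 and (2.4), with $\ell$ equal to $2/\eta$ times the distance to $\{\alpha_0,\dots,\alpha_J\}$. ∎

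So the criterion of the SSE can have any number of deep, narrow wells at prescribed places, and they persist as $n\to\infty$. The analogue of Corollary 1 for the SSE is false. In the same models, Corollary 1 holds for the LSE.

For $d=2$, the setting of the examples in [2], we can describe the two loss functions jointly.

**Corollary 3.** *Let $d=2$. A pair $(\ell_1,\ell_2)$ of continuous functions on $K$ is a uniform limit of pairs $(D,L^{\rm SSE})$ arising from models if and only if both functions vanish at $\alpha_0$, $\ell_2\ge0$, and $\ell_1$ is nondecreasing as one moves away from $\alpha_0$ on either side.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, note that the mixture in Lemma 4 averages $D$ as well as $\phi$. Multiplying $Y$ by $t$ multiplies $D$ by $t^2$. So the functions $D$ of models with a density form a convex cone.

In (4.2), let $X_0$ equal $0$ or $z$ with equal probabilities, where $z[0]>0$. As $\delta\downarrow0$, the function $D$ converges boundedly to $\frac141\{z[\theta]<0\}$ off the zero of $z[\cdot]$. These are multiples of the indicators of half-lines pointing away from $\theta=0$. Their nonnegative combinations approximate $2\ell_1$ uniformly, and the endpoints can be chosen to avoid the atoms of any given measure. The separation argument of Theorem 2 therefore gives a model with $D$ uniformly close to $2\ell_1$. Shrinking its covariates makes its score negligible and preserves $D$.

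Take a second model from Theorem 3, with $L^{\rm SSE}$ close to $4\ell_2$. Replacing $(X,Y)$ by $(X/t,tY)$, with $t$ small, makes its $D$ negligible and preserves its score. Now mix the two models as in Lemma 4. ∎

## 6 Concluding remarks

The plots in [2] compare the small random fluctuations of the two empirical criteria. On a fixed scale the comparison is reversed: the loss of the LSE is always unimodal, while the loss of the SSE can be arbitrary. This supports the practice in [2] and [6] of starting the search for the SSE at the LSE. It also shows that a golden section search for the SSE over a fixed interval has no general justification.

The global minimizer of the SSE criterion is not affected. In a regular model, (2.2) gives the inequality used in [8]:
$$\alpha_0^T\phi(\alpha)=\mathbb E(f_0-f_\alpha)\{\psi_0^{-1}(f_0)-\psi_0^{-1}(f_\alpha)\}>0\qquad(\alpha\ne\alpha_0).$$
Thus $\alpha_0$ is the only zero of $L^{\rm SSE}$. For $d=2$, the sign of the projected score tells at each point of $K$ on which side $\alpha_0$ lies. The crossing of zero formulation of [3] retains this information, and taking the norm discards it.

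Theorems 2 and 3 are statements about uniform approximation on caps, and the covariate densities they use are far from uniform. We have not characterized the score on the whole sphere. For $d\ge3$, Theorem 1(i) shows that $L^{\rm LSE}$ satisfies restrictions beyond unimodality, and we do not have a complete description in that case.
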